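# Hidden Convexity and Uniqueness in the Optimal Control of Nonlocal Thermistor Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlocal thermistor equation controlled through its heat transfer coefficient. For $C^2$ conductivities and nonnegative initial temperatures, we prove that the cost is strongly convex in three cases:

- for weak currents, under an explicit condition;
- for strong currents, if the conductivity saturates at high temperature;
- for all currents, if the conductivity saturates and varies little.

The optimal control is then unique. The lower bound on the control may be any positive number, and the thresholds can be chosen independently of the time horizon. For a uniform initial temperature, small heat transfer and small current, we obtain a criterion on the conductivity for convexity on all horizons, which is sharp up to its borderline case. We also construct problems with two optimal controls, so uniqueness does not hold unconditionally.

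## 1. Introduction

Fix a smooth bounded connected open set $\Omega\subset\mathbb R^N$ and $T>0$. Write $Q_T=\Omega\times(0,T)$ and $S_T=\partial\Omega\times(0,T)$. We consider the model of Ohmic heating
$$
u_t-\Delta u=F(u):=\frac{\lambda f(u)}{\big(\int_\Omega f(u)\,dx\big)^2}\ \text{ in }Q_T,\qquad
\partial_\nu u+\beta u=0\ \text{ on }S_T,\qquad u(0)=u_0 \tag{1}
$$
(Lacey 1995). Here $u$ is the temperature, $f$ is the electrical conductivity, and $\lambda>0$ measures the electrical load. We speak of weak or strong currents according to its size. The heat transfer coefficient $\beta\in[m,M]$ is the control. The aim is to keep the device cool at a moderate cooling cost.

For the stationary two-dimensional thermistor system, this kind of control was studied by Hrynkiv, Lenhart and Protopopescu (2008). Hrynkiv (2009) obtained existence and an optimality system in the time dependent case. Sidi Ammi and Torres (2012) treated (1) and stated that the optimal control is unique. Their proof takes $m$ large, namely larger than $\frac12\|u\|_\infty\|\varphi\|_\infty$, where $\varphi$ is the adjoint state. In that range the optimal control is the constant $m$ (Remark 4.3). For Robin control of local semilinear equations, Casas and Mateos (2025) give second order conditions for local optimality. We know of no uniqueness theorem for (1) that covers nonconstant optimal controls on long horizons.

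For semilinear elliptic problems, Ahmad Ali, Deckelnick and Hinze (2016) prove global uniqueness when the adjoint state is small relative to the weight of the control cost. Pighin (2020) and Christof and Hafemeyer (2020) produce several minimizers by choosing the target of a tracking functional. Our cost has no target to choose.

Our uniqueness results come from convexity. Finite-dimensional positive linear systems with diagonal controls are known to depend convexly on the control, as one sees in logarithmic variables (Colaneri et al. 2014; Rantzer and Bernhardsson 2014). We use this idea in the form of a Picone identity (see Allegretto and Huang 1998). Mazari and Privat (2021) use a related rewriting of the second derivative for stationary Robin problems. The difficulty in (1) is the nonlocal source, which in logarithmic variables is in general neither convex nor order preserving.

Assume $f\in C^2$ and $u_0\ge0$. Theorem 5.1 proves uniqueness for any $m>0$ in the three cases listed in the abstract. In particular, for a saturating conductivity and a bounded set of initial temperatures, nonuniqueness is confined to a compact interval of values of $\lambda>0$ that does not depend on $T$. Theorem 5.2 concerns small $M$ and $\lambda$, with $\lambda/m$ arbitrary and $u_0$ constant. There, convexity of the cost is governed by convexity of $1/(sf(s))$ as a function of $\log s$.

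Theorem 6.1 gives, for any $\Omega,\lambda,T,m,M$, a smooth saturating conductivity and an initial temperature with two optimal controls. The uniqueness statement of Sidi Ammi and Torres (2012) is therefore false without a further hypothesis.

## 2. Outline of the paper and hypotheses

Let $0<m<M<\infty$ and $U_M=\{\beta\in L^\infty(S_T):m\le\beta\le M\}$. We minimize over $U_M$ the functional
$$
J(\beta)=J_0(\beta)+\|\beta\|^2,\qquad J_0(\beta)=\int_{Q_T}u\,dx\,dt .
$$
Here $\|\cdot\|$ is the norm of $L^2(S_T)$, while $\|\cdot\|_p$ denotes that of $L^p(\Omega)$.

Section 3 recalls the existence theory. Section 4 gives the optimality system and a formula for the second variation. Section 5 contains the uniqueness theorems, and Section 6 the counterexample. We assume throughout:

**(H1)** $f:\mathbb R\to\mathbb R$ is Lipschitz.

**(H2)** $\inf f>0$.

**(H3)** $u_0\in L^\infty(\Omega)$ and $u_0\ge0$.

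**(H4)** $f$ is of class $C^2$.

Sidi Ammi and Torres ask only for $f\in C^1$ and impose no sign on $u_0$. Our convexity theorems do not cover those cases.

For $s\ge0$ put
$$
a(s)=\frac{sf'(s)}{f(s)},\qquad b(s)=sa'(s),\qquad\text{so that}\quad a^2+b=\frac{s\,(sf')'}{f}.
$$
We also set
$$
f_0=\inf_{s\ge0}f(s),\qquad \kappa=\sup_{s\ge0}|(sf'(s))'|,\qquad \gamma=\sup_{s\ge0}|a(s)|,\qquad \mu=\frac{\lambda}{f_0^2|\Omega|^2}.
$$
Integration gives $|f'|\le\kappa$ on $[0,\infty)$. We say that $f$ *saturates* if

**(S)** $|f'(s)|+s|f''(s)|\le f_0\,\omega(s)$ for $s\ge0$, where $\omega:[0,\infty)\to[0,\infty)$ is nonincreasing and integrable.

Smoothed step functions satisfy (S), and so do the Arrhenius laws $f(s)=e^{-B/(s+s_1)}$ with $B,s_1>0$. Under (S), both $\kappa$ and $\gamma$ are finite.

We use the following standard linear theory. Let $\mathcal W=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$ and $\mathcal X=\mathcal W\cap L^\infty(Q_T)$. For bounded $\beta\ge0$ and bounded data, the problem
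$$
v_t-\Delta v=g,\qquad \partial_\nu v+\beta v=g_1,\qquad v(0)=v_0 \tag{2}
$$
has a unique solution in $\mathcal X$ and obeys the comparison principle. The solution is continuous on $\overline{Q_T}$ if $v_0\in C(\overline\Omega)$, and
$$
\|v(t)\|_\infty\le\|v_0\|_\infty+\int_0^t\|g\|_\infty\,dt'+C(\Omega,T)\|g_1\|_{L^{N+2}(S_T)} \tag{3}
$$
(Tröltzsch 2010, Theorem 5.5, together with comparison).

Let $\Theta=\max\zeta$, where $-\Delta\zeta=1$ in $\Omega$ and $\partial_\nu\zeta+m\zeta=0$ on $\partial\Omega$. If $\beta\ge m$, $v_0=0$ and $g_1=0$, comparison gives
$$
\|v\|_{L^\infty(Q_T)}\le\min\{T,\Theta\}\,\|g\|_{L^\infty(Q_T)}. \tag{4}
$$

For a constant coefficient $c\ge0$, let $K_c(t)$ be the heat kernel of (2), and let $Z_c$ be the solution with $v_0=1$ and $g=g_1=0$. For $t>0$ the kernel is symmetric, continuous and positive on $\overline\Omega\times\overline\Omega$, and strictly decreasing in $c$. Moreover $K_0(t)\to1/|\Omega|$ uniformly as $t\to\infty$. Finally, we have the trace inequality
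$$
\|v\|_{L^2(\partial\Omega)}^2\le C\|v\|_2\|v\|_{H^1(\Omega)}. \tag{5}
$$

## 3. Existence of an optimal control

Existence is due to Sidi Ammi and Torres (2012). We include the argument because we also need stability with respect to $u_0$.

**Theorem 3.1.** *For each bounded $\beta\ge0$, problem (1) has a unique solution $u\in\mathcal X$. It is nonnegative, and $J(\beta)$ depends continuously on $u_0\in L^\infty(\Omega)$. An optimal control exists. If $u_0^n\to u_0$ in $L^\infty(\Omega)$ and $\beta_n$ is optimal for $u_0^n$, then a subsequence of $(\beta_n)$ converges in $L^2(S_T)$ to an optimal control for $u_0$.*

*Proof.* The map $F$ is Lipschitz on bounded subsets of $L^\infty(\Omega)$, and $0<F(v)\le C(1+|v|)$. The contraction principle, (3) and Gronwall's lemma give a unique solution, with a bound in $L^\infty(Q_T)$ independent of $\beta\ge0$. It is nonnegative by comparison.

Let $u_0^n\to u_0$, and let $\beta_n\ge0$ converge weakly-star to $\beta$. The states $u_n$ are bounded in $\mathcal X$. By the Aubin–Lions lemma and (5), a subsequence converges strongly in $L^2(Q_T)$ and in $L^2(S_T)$. We may therefore pass to the limit in $F(u_n)$ and $\beta_nu_n$, and the limit solves (1). Hence
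$$
J_0(\beta_n;u_0^n)\to J_0(\beta;u_0).
$$
This gives the continuity statement and, by weak lower semicontinuity of the norm, a minimizer.

If the $\beta_n$ are optimal, pass to a weakly-star convergent subsequence. Then $\limsup J(\beta_n;u_0^n)\le J(\tilde\beta;u_0)$ for every $\tilde\beta\in U_M$, so the limit $\beta$ is optimal. Taking $\tilde\beta=\beta$ gives $\|\beta_n\|\to\|\beta\|$, and hence strong convergence. ∎

## 4. Characterization of the optimal control

At a fixed time write
$$
I=\int_\Omega f(u)\,dx,\qquad \langle v\rangle=\frac1I\int_\Omega f(u)\,v\,dx .
$$
Thus $\langle\cdot\rangle$ is an average, and $\int_\Omega F(u)v\,dx=(\lambda/I)\langle v\rangle$.

### 4.1. The adjoint and optimality systems

The adjoint state $\varphi\in\mathcal X$ is the solution of
$$
-\varphi_t-\Delta\varphi=1+F'(u)^*\varphi,\qquad \partial_\nu\varphi+\beta\varphi=0,\qquad\varphi(T)=0, \tag{6}
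$$
where
$$
F'(u)^*\varphi=\frac{\lambda f'(u)}{I^2}\big(\varphi-2\langle\varphi\rangle\big).
$$
For $l\in L^\infty(S_T)$, let $\psi\in\mathcal X$ solve
$$
\psi_t-\Delta\psi=F'(u)\psi,\qquad \partial_\nu\psi+\beta\psi=-lu,\qquad\psi(0)=0. \tag{7}
$$
Both linear problems are uniquely solvable, by (3) and iteration. Since $\lambda/I^2\le\mu$,
$$
\|F'(u)^*\varphi\|_\infty\le3\mu\,\|f'(u)\|_\infty\|\varphi\|_\infty. \tag{8}
$$

**Theorem 4.1.** *The functional $J$ is of class $C^2$ on the nonnegative cone of $L^\infty(S_T)$, and*
$$
J'(\beta)l=\int_{S_T}(2\beta-u\varphi)\,l,\qquad
J''(\beta)[l,l]=2\|l\|^2+\int_{Q_T}\varphi F''(u)[\psi,\psi]-2\int_{S_T}l\psi\varphi. \tag{9}
$$

*Proof.* Let $\mathcal S(g,g_1)$ be the solution of (2) with $v_0=u_0$. The state for $\beta+l$ solves $v=\mathcal S(F(v),-lv)$. This equation is of class $C^2$ in $(v,l)\in\mathcal X\times L^\infty(S_T)$, and its linearization in $v$ at $(u,0)$ is invertible. So the implicit function theorem applies.

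The first derivative of the state in the direction $l$ is $\psi$. The second derivative $\chi$ satisfies
$$
\chi_t-\Delta\chi=F'(u)\chi+F''(u)[\psi,\psi],\qquad\partial_\nu\chi+\beta\chi=-2l\psi,\qquad\chi(0)=0.
$$
Testing (6) with $\psi$ and with $\chi$ gives (9). ∎

**Corollary 4.2.** *A control $\beta\in U_M$ satisfies $J'(\beta)(\tilde\beta-\beta)\ge0$ for all $\tilde\beta\in U_M$ if and only if*
$$
\beta=\min\{M,\max\{m,u\varphi/2\}\}\quad\text{a.e. on }S_T. \tag{10}
$$
*In particular, every optimal control solves the optimality system (1), (6), (10).*

**Remark 4.3.** Sidi Ammi and Torres (2012) have $-u\varphi/2$ in (10) and an additional condition $\varphi(0)=0$. The computation above gives the plus sign and no condition at $t=0$. With either sign, the inequality $2m\ge\sup|u|\,\sup|\varphi|$ forces $\beta\equiv m$.

### 4.2. The second variation in logarithmic form

The boundary term in (9) has no sign. The next identity replaces it by interior terms. We write $a,b$ for $a(u),b(u)$.

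**Lemma 4.4.** *Let $0\le t_0<T$, and suppose that $u$ is bounded away from zero on $\Omega\times(t_0,T)$. Put $r=\psi/u$ and $\eta=ar-2\langle ar\rangle$. Then*
$$
J''(\beta)[l,l]=2\|l\|^2+\mathcal E+\int_{t_0}^T\mathcal Q\,dt, \tag{11}
$$
*where*
$$
\begin{aligned}
\mathcal Q&=\int_\Omega ur^2+2\int_\Omega\varphi u|\nabla r|^2+\frac\lambda I\,\mathcal B,\\
\mathcal B&=\big\langle\varphi\,[(r-\eta)^2+br^2]\big\rangle+2\langle\varphi\rangle\big[\langle ar\rangle^2-\langle(a^2+b)r^2\rangle\big],\\
\mathcal E&=\int_0^{t_0}\Big(\int_\Omega\varphi F''(u)[\psi,\psi]-2\int_{\partial\Omega}l\psi\varphi\Big)dt-\int_\Omega\frac{\varphi\psi^2}{u}(t_0).
\end{aligned}
$$
*In particular $\mathcal E=0$ if $t_0=0$.*

*Proof.* Let $z=\psi^2/u=ur^2$. The chain rule for bounded elements of $\mathcal W$, which follows by mollification in time, gives
$$
\frac d{dt}\int_\Omega\varphi z=(\varphi_t,z)+(\psi_t,2r\varphi)-(u_t,r^2\varphi),
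$$
where the parentheses denote duality pairings. Insert the weak forms of (6), (7) and (1). The terms containing $\beta$ cancel. Since $\nabla z=2r\nabla\psi-r^2\nabla u$ and $\nabla\psi-r\nabla u=u\nabla r$, we obtain
$$
\frac d{dt}\int_\Omega\varphi z=-\int_\Omega z-2\int_\Omega\varphi u|\nabla r|^2-\int_\Omega\varphi\big[F'(u)z-2rF'(u)\psi+F(u)r^2\big]-2\int_{\partial\Omega}l\psi\varphi. \tag{12}
$$

At $\theta=0$, the first two derivatives of $\log F(ue^{\theta r})$ are $\eta$ and
$$
\eta_2=br^2-2\langle(a^2+b)r^2\rangle+2\langle ar\rangle^2 .
$$
Hence
$$
F'(u)\psi=F(u)\eta,\qquad F'(u)z+F''(u)[\psi,\psi]=F(u)(\eta^2+\eta_2).
$$
Integrate (12) over $(t_0,T)$ and use it to replace the boundary term of (9) on that interval. The terms containing $F$ add up to $\int_\Omega\varphi F(u)[(r-\eta)^2+\eta_2]=(\lambda/I)\mathcal B$. ∎

We record three facts that follow from the definitions:
$$
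\langle\eta^2\rangle=\langle a^2r^2\rangle,\qquad F(u)|a|\le\mu\kappa u,\qquad F(u)|a^2+b|\le\mu\kappa u. \tag{13}
$$

## 5. Uniqueness of the optimal control

**Theorem 5.1.** *Assume (H1)–(H4) and one of the following conditions.*

(i) *The numbers $\kappa,\gamma$ are finite and*
$$
(6+\gamma)\,\kappa\,\lambda\,\min\{T,\Theta\}\le f_0^2|\Omega|^2 .
$$

(ii) *Condition (S) holds and $\int_0^\infty\omega\le\varepsilon_0$, where $\varepsilon_0>0$ is a constant depending only on $\Omega$ and $M$.*

(iii) *Condition (S) holds and $\lambda\ge\lambda_+(1+\|u_0\|_\infty)^4$, where $\lambda_+$ is a constant depending only on $\Omega,f,m,M$.*

*Then $J-\frac12\|\cdot\|^2$ is convex on $U_M$, and the optimality system has exactly one solution. Its control $\bar\beta$ is the only optimal control, and*
$$
J(\beta)\ge J(\bar\beta)+\tfrac12\|\beta-\bar\beta\|^2\qquad\text{for all }\beta\in U_M. \tag{14}
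$$
*In cases (i) and (ii), $J_0$ itself is convex on $U_M$.*

Condition (i) involves neither $u_0$ nor $M$. For example, if $\Omega=(0,1)$ and $f(s)=1+s$ for $s\ge0$, then $\Theta=\frac18+\frac1{2m}$. So (i) holds for all $T$ when $\lambda\le 8m/(7(m+4))$. Condition (ii) involves none of $\lambda,T,m,u_0$. Whenever $J_0$ is convex, uniqueness persists with any positive weight in front of $\|\beta\|^2$.

For small $m$ and large $T$, condition (i) restricts the ratio $\lambda/m$. The next theorem allows any ratio. Define
$$
D=(1+a)^2-b .
$$
If $G(v)=1/(e^vf(e^v))$, then $G''(v)=D(e^v)G(v)$.

**Theorem 5.2.** *Assume (H1)–(H4), and let $u_0$ be constant.*

(a) *Suppose that $|a|+|b|\le A$ and $D\ge\delta>0$ on $[0,\infty)$. There is $\varepsilon_1=\varepsilon_1(\Omega,A,\delta)>0$ with the following property. If $M\le\varepsilon_1$ and $\mu\kappa\le\varepsilon_1$, then for all $T>0$ and $m\in(0,M)$ the functional $J_0$ is convex on $U_M$, and the conclusions of Theorem 5.1 hold.*

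(b) *Suppose that $D(s_*)<0$ for some $s_*>u_0$. Then for every sufficiently small $\lambda$ and every $M>0$, there are $T>0$ and $m\in(0,M)$ for which $J$ is not convex on $U_M$.*

If $f$ is log-concave on $[0,\infty)$, then $b\le a$, so $D\ge1+a+a^2\ge\frac34$. Part (a) thus applies to every Arrhenius law, and to $f(s)=(1+s)^\alpha$ for $0\le\alpha\le1$.

### 5.1. Two reductions

Suppose that $J-\frac12\|\cdot\|^2$ is convex and that $\bar\beta$ solves the optimality system. Then
$$
J(\beta)\ge J(\bar\beta)+J'(\bar\beta)(\beta-\bar\beta)+\tfrac12\|\beta-\bar\beta\|^2,
$$
and Corollary 4.2 gives (14). At most one control satisfies (14), and Theorem 3.1 provides one. So only the convexity statements need proof.

To prove that $J_0$ is convex, we may replace $u_0$ by $u_0+\epsilon$ and let $\epsilon\downarrow0$, by Theorem 3.1. Then $u\ge\epsilon Z_M$ is bounded away from zero, and Lemma 4.4 applies with $t_0=0$. It therefore suffices to show that $\mathcal Q\ge0$ for every $\beta\in U_M$ and every $l$.

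### 5.2. Proof of Theorem 5.1(i)

Put $\Lambda=\mu\kappa\min\{T,\Theta\}\le1/(6+\gamma)$ and $P=\mu\kappa\|\varphi\|_{L^\infty(Q_T)}$. By (4) and (8), $P\le\Lambda(1+3P)$. Hence
$$
P\le\frac{\Lambda}{1-3\Lambda}\le\frac1{3+\gamma}.
$$
The right-hand side of (6) is at least $1-3P\ge0$, so $\varphi\ge0$.

By (13), $F(u)|b|\le(1+\gamma)\mu\kappa u$. Dropping the squares in $\mathcal B$, we find
$$
\frac\lambda I\mathcal B\ge\int_\Omega F(u)\big[\varphi b-2\langle\varphi\rangle(a^2+b)\big]r^2\ge-(3+\gamma)P\int_\Omega ur^2\ge-\int_\Omega ur^2 .
$$
Thus $\mathcal Q\ge0$. ∎

**Remark 5.3.** The optimal control in case (i) need not be constant. The right-hand side of (6) is at least $\gamma/(3+\gamma)$, and it equals $1$ if $\gamma=0$. So on $\overline\Omega\times[0,T/2]$ the function $\varphi$ has a positive lower bound independent of $u_0$. Since $u\ge(\inf u_0)Z_M$, formula (10) gives $\bar\beta=M$ for $t\le T/2$ when $\inf u_0$ is large. It always gives $\bar\beta=m$ near $t=T$.

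### 5.3. A Harnack estimate that is uniform in time

Let $L>0$ and $0<h<1$. Call $(L,h)$ *admissible for $M$* if
$$
Z_M\ge h\ \text{ on }\overline\Omega\times[0,L],\qquad\min K_M(L)\ge h\max K_0(L).
$$
For every $M$, some pair $(1,h)$ is admissible.

Also, for every $h<1$ there is $L$ such that $(L,h)$ is admissible for all small $M$. Indeed, choose $L$ with $\min K_0(L)>h\max K_0(L)$. By (3), $Z_M\to1$ uniformly on $\overline\Omega\times[0,L]$ as $M\to0$. The semigroup property and symmetry then give
$$
0\le K_0(L)-K_M(L)\le2\max K_0(L/2)\,\|1-Z_M(L/2)\|_\infty\to0 .
$$

Define $\epsilon_h>0$ by $\epsilon_he^{\epsilon_h}=h^3(1-h)/(1+h)$.

**Lemma 5.4.** *Let $(L,h)$ be admissible for $M$, and let $0\le\beta\le M$. Let $q$ be a bounded solution, on a time interval $[0,T']$, of*
$$
q_t-\Delta q=\xi(t)+g,\qquad\partial_\nu q+\beta q=0,\qquad q(0)\ge h^2\|q(0)\|_\infty .
$$
*Assume that $\xi\ge0$ is bounded and independent of $x$, and that $\|g(t)\|_\infty\le k(t)\|q(t)\|_\infty$. Assume also that $k$ is bounded and has integral at most $\epsilon_h$ over every subinterval of length at most $L$. Then $q(t)\ge h^4\|q(t)\|_\infty$ for all $t\in[0,T']$.*

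*Proof.* Let $t\le L$, and put $n(t)=\|q(0)\|_\infty+\int_0^t\xi$. Let $q^0$ solve the same problem with $g=0$ and $q^0(0)=q(0)$. Comparison with the coefficients $M$ and $0$ gives $h^3n\le q^0\le n$.

By (3) and Gronwall's lemma, $\|q(t)\|_\infty\le e^{\epsilon_h}n(t)$. Consequently
$$
|q-q^0|\le\epsilon_he^{\epsilon_h}n\le\frac{1-h}{1+h}\,q^0,\qquad\text{that is,}\qquad\frac{2h}{1+h}\,q^0\le q\le\frac2{1+h}\,q^0 .
$$
This proves the assertion for $t\le L$.

At time $L$, the part of $q^0$ produced by the initial value lies between $\min K_M(L)\int_\Omega q(0)$ and $\max K_0(L)\int_\Omega q(0)$. The part produced by $\xi$ lies between $h\int_0^L\xi$ and $\int_0^L\xi$. Hence $q^0(L)\ge h\|q^0(L)\|_\infty$, and so $q(L)\ge h^2\|q(L)\|_\infty$. We can now repeat the argument on $[L,2L]$, and so on. ∎

### 5.4. Proof of Theorem 5.1(ii) and (iii)

Fix $h=h(\Omega,M)$ such that $(1,h)$ is admissible, and put $\varrho=1+\int_0^\infty\omega$. By (S), on $[0,\infty)$ we have
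$$
f\le\varrho f_0,\qquad |a(s)|\le s\omega(s),\qquad|(a^2+b)(s)|\le s\omega(s).
$$
Since $\omega$ is nonincreasing and integrable, $s\omega(s)\le\int_0^\infty\omega$, and $s\omega(s)\to0$ as $s\to\infty$.

*Step 1: $\mathcal Q\ge0$ once the body is hot.* We have $F(u)\ge\mu f_0/\varrho^2$. Comparison gives
$$
u(t)\ge\sigma\min\{t,1\},\qquad\sigma:=h\mu f_0/\varrho^2 .
$$
By (8), $\|F'(u)^*\varphi\|_\infty\le k(t)\|\varphi\|_\infty$, where
$$
k(t)=3\varrho^2h^{-1}\sigma\,\omega(\sigma\min\{t,1\}).
$$
Choose $s_0\ge0$ such that
$$
6\varrho^2h^{-1}\int_{s_0}^\infty\omega\le\epsilon_h,\qquad\sup_{s\ge s_0}s\omega(s)\le\varepsilon:=h^4/8 . \tag{15}
$$
Set $t_0=s_0/\sigma$, and suppose that $t_0\le\frac12$. Since $k$ is nonincreasing, its integral over any unit subinterval of $[t_0,\infty)$ is at most $2\int_{t_0}^1k\le\epsilon_h$. Apply Lemma 5.4 to $q(t)=\varphi(T-t)$, with $\xi=1$. This gives
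$$
\varphi(t)\ge h^4\|\varphi(t)\|_\infty\qquad(t_0\le t\le T).
$$
At these times $u\ge s_0$, so $|a|\le\varepsilon$, $|a^2+b|\le\varepsilon$ and $|b|\le2\varepsilon$. By (13), $\langle(r-\eta)^2\rangle\ge(1-\varepsilon)^2\langle r^2\rangle$. Therefore
$$
\mathcal B\ge\big[h^4(1-\varepsilon)^2-4\varepsilon\big]\,\|\varphi\|_\infty\langle r^2\rangle\ge0,
$$
and $\mathcal Q\ge0$ on $(t_0,T)$.

Take $\varepsilon_0=\min\{h^4/8,\,h\epsilon_h/24\}$. In case (ii) we then have $\varrho\le2$, and (15) holds with $s_0=0$. So $t_0=0$, and case (ii) is proved.

In case (iii), fix $s_0\ge1$ satisfying (15). Below, $C$ depends only on $\Omega,f,m,M$, and $\lambda$ is large in terms of these data. Note that $t_0\le C/\lambda\le\frac12$.

*Step 2: a bound for $\varphi$.* For $t\ge1$ we have $k(t)=3\varrho^2h^{-1}\sigma\omega(\sigma)$, which tends to $0$ as $\lambda\to\infty$. We may thus assume $k(1)\Theta\le\frac12$. If $T>1$, estimate (4) gives $|\varphi|\le2\Theta$ for $1\le t\le T$.

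Moreover $\int_0^1k\le3\varrho^3/h$. By (3) and Gronwall's lemma, applied backwards from $\min\{T,1\}$, we get $|\varphi|\le C$ in $Q_T$.

*Step 3: the initial layer.* Put $R=1+\|u_0\|_\infty$ and $t_1=\min\{t_0,T\}$. The functions $f,f',f''$ are bounded on $[0,\infty)$. Hence
$$
F(u)\le C\lambda,\qquad\|F'(u)\psi\|_2\le C\lambda\|\psi\|_2,\qquad\|F''(u)[\psi,\psi]\|_1\le C\lambda\|\psi\|_2^2 .
$$
In particular $u\le CR$ for $t\le t_1$. Define
$$
X^2=\sup_{t\le t_1}\|\psi(t)\|_2^2+\int_0^{t_1}\|\psi\|_{H^1(\Omega)}^2\,dt,\qquad Y^2=\int_0^{t_1}\|\psi\|_{L^2(\partial\Omega)}^2\,dt .
$$
Test (7) with $\psi$. Since $\lambda t_1\le C$, Gronwall's lemma gives $X^2\le CR\|l\|Y$. By (5), $Y^2\le Ct_1^{1/2}X^2$. It follows that
$$
X^2\le CR^2\lambda^{-1/2}\|l\|^2,\qquad Y\le CR\lambda^{-1/2}\|l\| .
$$

If $t_0<T$, then $u(t_0)\ge s_0\ge1$, and so
$$
|\mathcal E|\le C\big(\lambda t_1X^2+\|l\|Y+X^2\big)\le CR^2\lambda^{-1/2}\|l\|^2 .
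$$
If $T\le t_0$, the same bound holds for the last two terms of $J''$ in (9). In both cases
$$
J''(\beta)[l,l]\ge\big(2-CR^2\lambda^{-1/2}\big)\|l\|^2 .
$$
This is at least $\|l\|^2$ when $\lambda\ge\lambda_+R^4$ and $\lambda_+$ is large enough. ∎

### 5.5. Proof of Theorem 5.2

Write $\operatorname{Cov}(v,w)=\langle vw\rangle-\langle v\rangle\langle w\rangle$ and $\operatorname{Var}v=\operatorname{Cov}(v,v)$. Let $\mathcal B_1$ be the expression $\mathcal B$ with $\varphi$ replaced by $1$. Since
$$
\langle(r-\eta)^2\rangle=\langle(1-a)^2r^2\rangle+4\langle r\rangle\langle ar\rangle,
$$
we have
$$
\mathcal B_1=\langle Dr^2\rangle-4\operatorname{Cov}(r,ar)-2\operatorname{Var}(ar). \tag{16}
$$

*Part (a).* Let $\vartheta\in(0,1)$, to be fixed below, and put $h=(1+\vartheta)^{-1/4}$. Choose $L$, and then $\varepsilon_1$, so that $(L,h)$ is admissible for every $M\le\varepsilon_1$ and $3\varepsilon_1L\le\epsilon_h$.

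By (8), Lemma 5.4 applies to $\varphi(T-t)$. It also applies to $u$, with $\xi=\lambda f(0)/I^2$, because $|F(u)-\xi|\le\mu\kappa u$ and $u_0$ is constant. So at every time $\varphi\ge0$ and
$$
\sup_\Omega u\le(1+\vartheta)\inf_\Omega u,\qquad\sup_\Omega\varphi\le(1+\vartheta)\inf_\Omega\varphi .
$$
The functions $a$ and $b$ are the derivatives of $\log f$ and of $a$ with respect to $\log s$. Hence
$$
|\varphi-\langle\varphi\rangle|\le\vartheta\langle\varphi\rangle,\qquad|a-\langle a\rangle|\le A\vartheta,\qquad\sup_\Omega f(u)\le2^A\inf_\Omega f(u).
$$

Replace $\varphi$ by $\langle\varphi\rangle$ in $\mathcal B$. Then replace $a$ by $\langle a\rangle$ in the last two terms of (16). With a constant $C_A$ depending only on $A$, we obtain
$$
\mathcal B\ge\langle\varphi\rangle\Big[(\delta-C_A\vartheta)\langle r^2\rangle-(4+2A)\,|\langle a\rangle|\operatorname{Var}r\Big].
$$
Fix $\vartheta$ so that $C_A\vartheta\le\delta$.

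By (13), $(\lambda/I)|\langle a\rangle|\le\varepsilon_1\int_\Omega u$. The density of the average $\langle\cdot\rangle$ is at most $2^A/|\Omega|$, so Poincaré's inequality gives $\operatorname{Var}r\le C(\Omega,A)\|\nabla r\|_2^2$. Therefore
$$
\frac\lambda I\mathcal B\ge-C(\Omega,A)\,\varepsilon_1\int_\Omega\varphi u|\nabla r|^2 .
$$
After decreasing $\varepsilon_1$ if necessary, we get $\mathcal Q\ge0$.

*Part (b).* Let $y$ solve $y'=1/f(y)$ with $y(0)=u_0$. It increases to infinity. Choose a nonzero $\Psi\in C_c^\infty(0,\infty)$ such that $D(y)<0$ on its support. Then fix $\tau_*$ to the right of this support, so large that
$$
\mathcal I:=\int\big[y+(y(\tau_*)-y)D(y)\big]\frac{\Psi^2}{y^2}\,d\tau<0 .
$$

Put $\sigma=\lambda/|\Omega|^2$ and $T=\tau_*/\sigma$. We compute $J''$ at $\beta=0$ as $\sigma\to0$. Substitution in (1) and (6) shows that
$$
u=y(\sigma t),\qquad\varphi=\frac{f(u)\,(y(\tau_*)-u)}\sigma,\qquad F'(u)\psi=c(t)\big(\psi-2\langle\psi\rangle\big),
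$$
where $c=\sigma f'(u)/f(u)^2=O(\sigma)$ and $\langle\cdot\rangle$ is now the ordinary mean. Take
$$
l(t)=-\frac{|\Omega|}{|\partial\Omega|}\,\frac{\sigma\Psi'(\sigma t)+c(t)\Psi(\sigma t)}{u(t)} .
$$
Then $\|l\|^2=O(\sigma)$, and integrating (7) over $\Omega$ gives $\langle\psi\rangle=\Psi(\sigma t)$.

The remainder $\psi^\perp=\psi-\langle\psi\rangle$ satisfies
$$
\frac12\frac d{dt}\|\psi^\perp\|_2^2+\|\nabla\psi^\perp\|_2^2=c\,\|\psi^\perp\|_2^2-lu\int_{\partial\Omega}\psi^\perp .
$$
For small $\sigma$, the Poincaré and trace inequalities yield $\int_0^T\|\psi^\perp\|_{H^1(\Omega)}^2\,dt=O(\sigma)$.

Apply (11) with $\sigma t_0=\min\operatorname{supp}\Psi$, so that $\mathcal E=0$. Here $\varphi=O(1/\sigma)$ and $(\lambda/I)\varphi=|\Omega|(y(\tau_*)-u)$. By (16),
$$
\mathcal B=\varphi\big[D\langle r\rangle^2+O(\operatorname{Var}r)\big].
$$
Consequently
$$
J''(0)[l,l]=|\Omega|\,\mathcal I/\sigma+O(1),
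$$
which is negative for small $\lambda$. By continuity, $J''(\beta_0)[l,l]<0$ for some constant $\beta_0\in(0,M)$. If $m<\beta_0$, then $\beta_0$ is an interior point of $U_M$, so $J$ is not convex on $U_M$. ∎

## 6. An example with two optimal controls

**Theorem 6.1.** *Let $\Omega$, $\lambda>0$, $T>0$ and $0<m<M$ be given. There exist a positive nonincreasing $f\in C^\infty(\mathbb R)$, with $f'$ compactly supported, and a nonnegative $u_0\in C^\infty(\overline\Omega)$, for which $J$ has at least two minimizers in $U_M$.*

This $f$ satisfies (H1)–(H4) and (S). So the interval of values of $\lambda$ left open by Theorem 5.1(i) and (iii) cannot be removed in general.

In the construction, the heating is negligible while part of the body stays cold, and it switches on when the whole body passes a threshold. One may pay to keep a cold spot, or accept the heating and save on cooling. For a suitable initial temperature both choices are optimal.

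*Proof.* For $\beta\in U_M$ put
$$
e(\beta)=\int_{S_T}(\beta^2-m^2)\ge\|\beta-m\|^2 .
$$
Minimizing $J$ is the same as minimizing $e+J_0$.

Let $\rho_\beta$ solve $-\rho_t-\Delta\rho=1$, $\partial_\nu\rho+\beta\rho=0$, $\rho(T)=0$. Then $0\le\rho_\beta\le T$, and
$$
J_0(\beta)=\int_\Omega u_0\,\rho_\beta(0)+\int_{Q_T}F(u)\rho_\beta . \tag{17}
$$
Put $\Gamma(\beta)=\int_{Q_T}\rho_\beta$ and $\Gamma_0=\Gamma(m)>0$. By (3), $\Gamma(\beta)\to\Gamma_0$ as $e(\beta)\to0$. Fix $\tau\in(0,T)$ with $T|\Omega|\tau\le\Gamma_0/30$.

*Step 1: a cold spot.* Let $\theta_0<1$ be the maximum of $Z_m$ on $\overline\Omega\times[\tau,T]$. Take a smooth $w_0$ with values in $[0,1]$ that vanishes at some point and equals $1$ outside a small ball. Let $w_\beta$ solve (2) with $v_0=w_0$ and $g=g_1=0$. Define
$$
\Phi(\beta)=\max_{0\le t\le T}\ \min_{\overline\Omega}w_\beta(\cdot,t),\qquad\phi(\alpha)=\inf\{\Phi(\beta):\beta\in U_M,\ e(\beta)\le\alpha\}.
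$$
At some small positive time, $Z_m>\theta_0$ on $\overline\Omega$. The kernel $K_m$ is bounded at that time, so $\Phi(m)>\theta_0$ if the ball is small enough. Fix such a $w_0$.

The function $\phi$ is nonincreasing, and $\phi(\alpha)\to\Phi(m)$ as $\alpha\downarrow0$ by (3). For a constant $c>m$ we have $w_c<w_m$ at positive times, while $\min w_0=0$. Hence $\Phi(c)<\Phi(m)$, and so $\phi(\alpha)<\Phi(m)$ for every $\alpha>0$. It follows that $\phi(2\alpha)<\phi(\alpha)$ for some arbitrarily small values of $\alpha$.

Fix one such $\alpha$, small enough that $\phi(\alpha)>\theta_0$ and
$$
|\Gamma(\beta)-\Gamma_0|\le\Gamma_0/30\qquad\text{whenever }e(\beta)\le4\alpha. \tag{18}
$$
Choose $\beta^*\in U_M$ and $\theta,\delta>0$ with
$$
e(\beta^*)\le2\alpha,\qquad\max\{\theta_0,\Phi(\beta^*)\}<\theta<\theta+3\delta<\phi(\alpha)\le1 .
$$
By uniform continuity of $w_{\beta^*}$, there is $d>0$ such that the set $C_t=\{x\in\Omega:w_{\beta^*}(x,t)<\theta\}$ has measure at least $d$ for every $t\in[0,T]$.

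*Step 2: the conductivity.* Put $H=3\alpha/\Gamma_0$. Choose $\epsilon>0$ so small that $2\epsilon T|\Omega|\le\alpha/10$ and
$$
\epsilon(\theta+3\delta)Z_M(t)+H\int_0^tZ_M\,dt'\ge\epsilon(\theta+2\delta)\qquad\text{on }\overline{Q_T}. \tag{19}
$$
This is possible because the first term suffices on an initial time interval independent of $\epsilon$, and the second has a positive lower bound afterwards.

Let $f_0=\lambda/(H|\Omega|^2)$, and take $f_1>f_0$ with $\lambda T/(f_1d^2)<\epsilon\delta$. Let $f$ be smooth and nonincreasing, with
$$
f=f_1\ \text{ on }(-\infty,\epsilon(\theta+\delta)],\qquad f=f_0\ \text{ on }[\epsilon(\theta+2\delta),\infty).
$$
We consider the initial temperatures $u_0^s=\epsilon(w_0+s)$ for $0\le s\le1$.

*Step 3: ignition.* For a given $s$, say that $\beta$ *ignites* if $u(t_1)\ge\epsilon(\theta+3\delta)$ in $\Omega$ for some $t_1\le\tau$. In that case, consider the solution of the linear problem with source $H$ starting from $u(t_1)$. By (19) it stays above $\epsilon(\theta+2\delta)$, so it solves (1). By uniqueness, $F(u)=H$ for $t\ge\tau$.

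At all times, $\int_\Omega F(u)=\lambda/I\le H|\Omega|$. Thus, for an igniting control,
$$
\Big|\int_{Q_T}F(u)\rho_\beta-H\Gamma(\beta)\Big|\le H|\Omega|T\tau\le\alpha/10 .
$$
Together with (17) and (18), this shows that
$$
|J_0(\beta)-3\alpha|\le0.3\,\alpha\qquad\text{if $\beta$ ignites and }e(\beta)\le4\alpha. \tag{20}
$$

Every control with $e(\beta)\le\alpha$ ignites. Indeed, $\min w_\beta(t_1)>\theta+3\delta$ for some $t_1$. We have $t_1<\tau$, because $w_\beta\le Z_m\le\theta_0$ on $[\tau,T]$. Finally, $u\ge\epsilon w_\beta$.

In particular the constant control $m$ ignites. So every optimal control satisfies $e+J_0\le3.3\,\alpha$, and hence $e\le4\alpha$. By (20), an optimal control is of one of two types:

- **Type I:** it ignites, $e\le0.6\,\alpha$, and $e+J_0\ge2.7\,\alpha$.
- **Type II:** it does not ignite, and $e>\alpha$.

*Step 4: both types occur.* For $s=1$, every control ignites at time $0$. So the optimal controls are of type I.

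For $s=0$, consider the control $\beta^*$ and put $n(t)=\int_0^t\|F(u)\|_\infty\,dt'$. By (3), $u\le\epsilon w_{\beta^*}+n(t)$. As long as $n(t)\le\epsilon\delta$, we have $f(u)=f_1$ on $C_t$, and hence $F(u)\le\lambda/(f_1d^2)$. By the choice of $f_1$, the function $n$ never reaches $\epsilon\delta$ on $[0,T]$. Thus $u\le2\epsilon$, and
$$
e(\beta^*)+J_0(\beta^*)\le2.1\,\alpha .
$$
So for $s=0$ the optimal controls are of type II.

*Step 5: conclusion.* Let $\Sigma_1$ be the set of $s\in[0,1]$ for which some optimal control has $e\le0.6\,\alpha$. Let $\Sigma_2$ be the set for which some optimal control has $e\ge\alpha$. Both sets are closed by Theorem 3.1. They cover $[0,1]$ by Step 3, and they are nonempty by Step 4. Since $[0,1]$ is connected, they have a common point $s$. The initial temperature $u_0^s$ then has two distinct optimal controls. ∎

## References

Ahmad Ali, A., Deckelnick, K., and Hinze, M. (2016), Global minima for semilinear optimal control problems, *Comput. Optim. Appl.* 65; arXiv:1503.07086.

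Allegretto, W., and Huang, Y. X. (1998), A Picone's identity for the $p$-Laplacian and applications, *Nonlinear Anal.* 32, 819–830.

Casas, E., and Mateos, M. (2025), Boundary bilinear control of semilinear parabolic PDEs: quadratic convergence of the SQP method, arXiv:2505.24237.

Christof, C., and Hafemeyer, D. (2020), On the nonuniqueness and instability of solutions of tracking-type optimal control problems, arXiv:2007.08250.

Colaneri, P., Middleton, R. H., Chen, Z., Caporale, D., and Blanchini, F. (2014), Convexity of the cost functional in an optimal control problem for a class of positive switched systems, *Automatica* 50, 1227–1234.

Hrynkiv, V. (2009), Optimal boundary control for a time dependent thermistor problem, *Electron. J. Differential Equations* 2009, No. 83, 1–22.

Hrynkiv, V., Lenhart, S., and Protopopescu, V. (2008), Optimal control of a convective boundary condition in a thermistor problem, *SIAM J. Control Optim.* 47, 20–39.

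Lacey, A. A. (1995), Thermal runaway in a non-local problem modelling Ohmic heating, Part I, *European J. Appl. Math.* 6, 127–144.

Mazari, I., and Privat, Y. (2021), Qualitative analysis of optimisation problems with respect to non-constant Robin coefficients, arXiv:2110.05930.

Pighin, D. (2020), Nonuniqueness of minimizers for semilinear optimal control problems, arXiv:2002.04485.

Rantzer, A., and Bernhardsson, B. (2014), Control of convex-monotone systems, *Proc. 53rd IEEE Conference on Decision and Control*.

Sidi Ammi, M. R., and Torres, D. F. M. (2012), Optimal control of nonlocal thermistor equations, *Internat. J. Control* 85; arXiv:1206.2873.

Tröltzsch, F. (2010), *Optimal Control of Partial Differential Equations*, Graduate Studies in Mathematics 112, American Mathematical Society.
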